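# A NECESSARY AND SUFFICIENT CONDITION FOR EXPONENTIAL CONVERGENCE OF THE ERROR OF REGRESSION ESTIMATES IN DOMINATED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a functional of the conditional distribution of $Y$ given $X$, and let $H_n$ be the conditional mean absolute error of an estimate of it. We assume only that the conditional distributions lie in a given class and satisfy a given moment condition. For dominated classes, we prove that some estimate attains $P(H_n\ge\varepsilon)=O(e^{-cn})$, for every $\varepsilon$ and every such distribution, if and only if $T$ is bounded and continuous in an explicit metric determined by the moment condition. Without a moment condition this is continuity in total variation. If $T$ is continuous and unbounded, and is majorized by the moment function, then either every prescribed rate $e^{-o(n)}$ is attainable or no estimate is consistent, and a convexity condition decides which. For a unique conditional median, without domination, we find which moment conditions majorizing it permit consistent estimation. Under such a condition, at a distribution with atomless $X$, a consistent estimate can converge exponentially exactly when $|Y|\le b(X)$ with $Eb(X)<\infty$.

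## § 1. Introduction and Main Results

We observe a sample $Z_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ of independent copies of a random vector $(X,Y)$ in $R^d\times R^1$. Write $P$ for its distribution, $\mu$ for that of $X$, and $F_x$ for the conditional distribution of $Y$ at $X=x$. A functional $T$, such as the mean or the median, defines a regression function $R(x)=T(F_x)$. An *estimate* is a sequence of Borel functions $R_n(x,Z_n)$. Its conditional mean absolute error is

$$H_n=\int|R_n(x,Z_n)-R(x)|\,\mu(dx).$$

It is *consistent* at $P$ if $H_n\to0$ in probability. It is *exponentially consistent* at $P$ if for each $\varepsilon>0$ there is $c=c(P,\varepsilon)>0$ with

$$P(H_n\ge\varepsilon)=O(e^{-cn}).\tag{1}$$

Beck [2] proved (1) for the kNN estimate of the mean, for bounded $Y$ and under further conditions. Distribution-free versions, again for bounded $Y$, are given in [8] and [9]. Chen and Zhao [5] considered the kNN median with unbounded $Y$. They assumed continuity and density conditions, and an integrability condition on the conditional quantiles of orders $\frac12\pm\delta$. They obtained the rate $O(e^{-ck_n})$ and proved it sharp for that estimate. They also showed that $E|R(X)|<\infty$ does not make that estimate consistent, and asked whether (1) can hold when $Y$ is unbounded.

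Results about particular estimates do not tell us whether a loss of the exponential rate is due to the estimate or to the problem. Here we ask when *any* estimate satisfies (1), for an arbitrary functional and an arbitrary moment condition.

Let $\mathscr F$ be a nonempty Borel class of distributions on the line. Let $T:\mathscr F\to R^1$ and $W:\mathscr F\to[1,\infty)$ be Borel. Our model is

$$\mathscr M=\{P:\ F_X\in\mathscr F\ \text{a.s.},\ EW(F_X)<\infty\}.$$

Nothing is assumed about $\mu$, or about the regularity of $x\mapsto F_x$. The class $\mathscr F$ is *dominated* if all its members have densities with respect to one $\sigma$-finite measure. This covers discrete responses and responses with conditional densities. Writing $F(u)=\int u\,dF$, put

$$\mathscr U=\{u\text{ bounded Borel}:\ F(e^{|u|}-1)\le W(F)\text{ for all }F\in\mathscr F\},$$

$$\rho(F,G)=\sup_{u\in\mathscr U}\,[F(u)-G(u)].\tag{2}$$

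**Theorem 1.** *Let $\mathscr F$ be dominated. An estimate that is exponentially consistent throughout $\mathscr M$ exists if and only if*

*1°. $T$ is bounded, and*

*2°. $T$ is continuous on $\mathscr F$ in the metric $\rho$.*

*There is a single estimate $\hat F_{nx}$ of $F_x$ such that $T(\hat F_{nx})$ is exponentially consistent for every $T$ satisfying 1° and 2°. If 1° or 2° fails, then every estimate that is consistent throughout $\mathscr M$ has*

$$\limsup_{n\to\infty}n^{-1}\log P(H_n\ge\varepsilon)=0\tag{3}$$

*for some $\varepsilon>0$ and some $P\in\mathscr M$ under which $X$ is standard normal.*

When $W$ is bounded, 2° is continuity in total variation. For all densities subject to a moment condition $Ew(Y)<\infty$, $w\ge1$, we have $\rho(F,G)=\int\log(1+w)\,d|F-G|$.

The necessity of 2° does not follow from the usual change of measure within the model [1]. In § 5 we give a functional that is exponentially estimable without covariates and consistently estimable with them, but for which (3) holds. Our proof uses the fact that a conditional distribution varying rapidly with $x$ imitates a mixture, and this mixture may lie outside $\mathscr F$.

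Next we drop condition 1°. A *supremum functional* is a functional $\Phi(F)=\sup_{a\ge1}F(v_a)$, where $v_1,v_2,\dots$ are bounded Borel functions.

**Theorem 2.** *Let $\mathscr F$ be dominated, and let $T$ satisfy 2° and $|T|\le W$. An estimate that is consistent throughout $\mathscr M$ exists if and only if*

$$|T|\le\Phi\le CW\quad\text{on }\mathscr F\tag{4}$$

*for some supremum functional $\Phi$ and some constant $C$. In that case, for any integers $k_n\to\infty$ with $k_n/n\to0$, some estimate has*

$$P(H_n\ge\varepsilon)=O(e^{-ck_n})\quad\text{for all }P\in\mathscr M,\ \varepsilon>0,\ c>0.\tag{5}$$

Under these hypotheses there are therefore three cases. Bounded functionals have the rate $e^{-cn}$. Unbounded ones satisfying (4) have every prescribed rate $e^{-o(n)}$, but not $e^{-cn}$. The others have no consistent estimate.

For the median we need no domination, and we can examine each distribution separately.

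**Theorem 3.** *Let $\mathscr F$ consist of all distributions with a unique median, let $T=\xi$ be the median, and let $W\ge|\xi|$.*

*(a) An estimate that is consistent throughout $\mathscr M$ exists if and only if there is a constant $C$ such that, for every half-line $I=[t,\infty)$ or $I=(-\infty,-t]$ with $t>0$, some $\lambda_I\ge0$ satisfies*

$$t+\lambda_I\left(F(I)-\tfrac12\right)\le CW(F)\quad\text{for all }F\in\mathscr F.\tag{6}$$

*The rates (5) are then attainable.*

*(b) Suppose that (6) holds, that $P\in\mathscr M$, and that $X$ has no atoms under $P$. Some estimate consistent throughout $\mathscr M$ is exponentially consistent at $P$ if and only if $|Y|\le b(X)$ a.s. for a Borel function $b$ with $Eb(X)<\infty$.*

By (a), no moment condition on the conditional median alone suffices, whatever the estimate (see § 5). By (b), the exponential rate is possible for some unbounded $Y$, but never for additive normal noise with atomless $X$. This answers the two questions of [5] when the estimate may be chosen freely and no regularity in $x$ is assumed. We make no assertion about the kNN median itself.

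Without covariates, criteria for the existence of consistent estimates and tests were given by Le Cam and Schwartz [12], by Dembo and Peres [6], and for measurements of finite precision in [4]. The link between exponential moments and the topologies in which Sanov's theorem holds is known from Schied [14], and (2) is of the same kind. Deviation bounds for the conditional mean over smoothness classes are studied in [3]. Rates $e^{-n}$ and $e^{-o(n)}$ also occur in [10], for excess risk relative to a class of classifiers. I know of no earlier necessary and sufficient condition for (1) that applies to general regression functionals.

Theorems 1–3 are proved in §§ 2–4. In § 5 we give examples, and a counterpart of Theorem 1 for undominated classes and estimates of finite precision.

## § 2. Proof of Theorem 1

### (I) Auxiliary facts

Write $\|\cdot\|$ for the total variation norm and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. Let $\nu$ be a probability measure dominating $\mathscr F$. Only facts 1 and 2 use $\nu$.

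**1.** The set $\mathscr U$ is convex and symmetric, and contains every Borel $u$ with $|u|\le\frac12$. Its members satisfy $|F(u)|\le W(F)$. Since $(|u|-l)^+\le e^{-l}(e^{|u|}-1)$ for $l\ge0$,

$$\tfrac12\|F-G\|\le\rho(F,G)\le l\|F-G\|+e^{-l}(W(F)+W(G)).$$

Thus $\rho$ is a metric, and it gives the total variation topology on each set $\{W\le m\}$. As $L_1(\nu)$ is separable, so is $(\mathscr F,\rho)$.

Also, every family of bounded Borel functions $v$ has a countable subfamily giving the same supremum of $H(v)$ for every finite signed measure $H\ll\nu$. To obtain one, take for each integer $l$ a countable $L_1(\nu)$-dense subset of the members bounded by $l$.

**2.** Fix $F\in\mathscr F$. To a finite mixture $M=p_0F+\sum_{i\ge1}p_iF_i$, with $F_i\in\mathscr F$, assign the *cost* $c(M)=\sum_{i\ge1}p_iW(F_i)$.

*If $G\in\mathscr F$ and $6\rho(F,G)<\delta$, then there are distributions $G'$, arbitrarily close to $G$ in total variation, and mixtures $M$ such that*

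$$D(G'\|M)+c(M)<\delta.\tag{7}$$

*Proof.* Let $\Theta(G')$ be the infimum over $M$ of the left side of (7). Put $\Theta=\infty$ at the elements of $L_1(\nu)$ that are not probability densities. Then $\Theta\ge0$, $\Theta(F)=0$, and $\Theta$ is convex because $D$ is jointly convex.

By the Fenchel–Moreau theorem, the lower semicontinuous hull of $\Theta$ is the supremum of its continuous affine minorants. On probability measures such a minorant has the form $G'\mapsto G'(v)$ with $v$ bounded. It suffices to show that $G(v)\le6\rho(F,G)$ for each such $v$.

Taking $dG'$ proportional to $e^v\,dM$ gives $\log M(e^v)\le c(M)$ for every $M$. With $M=F$ this gives $F(e^v)\le1$. With $M=(1-p)F+pF'$ and $p=1/W(F')$, it gives $F'(e^v)\le eW(F')$ for every $F'\in\mathscr F$. Put

$$u=\frac13\log\frac{1+e^v}{2}.$$

By concavity of the logarithm, $v\le6u$ and $F(u)\le0$. Moreover,

$$e^{|u|}-1\le\tfrac13(e^{3|u|}-1)\le\tfrac13\left(1+\tfrac12e^v\right),$$

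so $u\in\mathscr U$. Hence $G(v)\le6[G(u)-F(u)]\le6\rho(F,G)$. ∎

**3.** For probability measures $Q,Q'$ and an event $S$, grouping into $S$ and its complement gives $D(Q\|Q')\ge-Q(S)\log Q'(S)-\log2$. Therefore

$$Q(S)\ge\tfrac12\quad\text{implies}\quad Q'(S)\ge\tfrac14e^{-2D(Q\|Q')}.\tag{8}$$

**4.** Let $\mu_0$ be the standard normal distribution on $R^d$. A *kernel* is a Borel family $K=(K(x))$ of distributions on the line. Let $P_K$ be the law with marginal $\mu_0$ and conditional distributions $K(x)$. A kernel is *simple* if it has finitely many values. If these lie in $\mathscr F$, then $P_K\in\mathscr M$. For an event $S$ determined by $Z_n$,

$$|P_K(S)-P_{K'}(S)|\le n\int\|K(x)-K'(x)\|\,\mu_0(dx).\tag{9}$$

Suppose that a simple kernel $K$ equals a finite mixture $\sum p_iF_i$ on a Borel set $A$. Divide $[0,1)$ into intervals $J_i$ of lengths $p_i$. Define $K^N=K$ outside $A$. For $x\in A$, put $K^N(x)=F_i$ when the first coordinate of $Nx$ has its fractional part in $J_i$. We call this *splitting* the mixture.

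*As $N\to\infty$, the part of $A$ assigned to $F_i$ has measure tending to $p_i\mu_0(A)$, and $P_{K^N}(S)\to P_K(S)$ for each fixed $n$ and $S$.*

Indeed, the indicator of that part tends to $p_i1_A$ in the weak-* topology of $L_\infty(\mu_0)$, by Fejér's lemma on periodic functions. Conditioning on $X_1,\dots,X_n$ expresses $P_{K^N}(S)$ as a finite sum of terms

$$\int\chi_1^N(x_1)\cdots\chi_n^N(x_n)\,h(x_1,\dots,x_n)\,d\mu_0^n.$$

Here the $\chi_l^N$ are indicators of the pieces of $K^N$, and $h$ is bounded and independent of $N$. We may pass to the limit in all factors when $h$ is a product of functions of one variable, and hence for all $h$ by density in $L_1(\mu_0^n)$. The sum of the limits is $P_K(S)$.

**5.** Our counterexamples are built in stages, like those for slow rates of convergence [7]. Let $K_0,K_1,\dots$ be kernels such that $K_j$ differs from $K_{j-1}$ only on a set $B_j$, the sets $B_j$ being disjoint. Let $K$ be their pointwise limit, and let $S_i$ be an event determined by $Z_{n_i}$. If

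$$n_i\,\mu_0(B_j)\le2^{-j}P_{K_i}(S_i)\quad\text{for }1\le i<j,\tag{10}$$

then

$$P_K(S_i)\ge\tfrac12P_{K_i}(S_i).\tag{11}$$

This holds because samples from $P_K$ and $P_{K_i}$ can be coupled to agree unless some $X_l$ falls in $\bigcup_{j>i}B_j$.

### (II) Sufficiency

Choose finite Borel partitions $\pi_n$ of $R^d$ that refine one another, generate the Borel sets, and have at most $\sqrt n$ cells. Fix $P\in\mathscr M$, and disregard cells of $\mu$-measure zero.

For $x$ in a cell $B$, let $F_{nx}$ be the distribution of $Y$ given $X\in B$. Let $\bar F_{nx}$ be the empirical distribution of those $Y_i$ with $X_i\in B$, taken to be zero if there are none. Put $\gamma_n(x)=\#\{i:X_i\in B\}/(n\mu(B))$.

**1.** Let $\Phi(F)=\sup_aF(v_a)$ satisfy $\Phi\le CW$ on $\mathscr F$, and let $l_n\to\infty$. Then

$$\max_{a\le l_n}F_{nx}(v_a)\to\Phi(F_x)\quad\text{a.e. and in }L_1(\mu).\tag{12}$$

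By martingale convergence for each $a$, the lower limit is at least $\Phi(F_x)$. The left side is bounded below by a constant. It is bounded above by the cell average of $\Phi(F_x)$, which tends to $\Phi(F_x)$ a.e. and in $L_1(\mu)$. This proves (12).

**2.** Consider random functions $g_n(x)$ and a nonrandom function $g(x)$, with values in a separable metric space. Write $g_n\Rightarrow g$ if for every $\eta>0$ there is $c>0$ with

$$P\big(\mu\{x:\operatorname{dist}(g_n(x),g(x))>\eta\}>\eta\big)=O(e^{-cn}).$$

For $R^\infty$ with the product metric, it is enough to check this in each coordinate. We shall use the following *mapping rule*.

*Suppose that $g_n\Rightarrow g$. Let $\Psi_n$ be Borel maps such that, for a.e. $x$, $s_n\to g(x)$ implies $\Psi_n(s_n)\to h(x)$. Then $\Psi_n(g_n)\Rightarrow h$.*

To prove it, fix $\eta>0$. There are $\eta'>0$ and $n_0$ such that, for any measurable $f$ and $n\ge n_0$, the bound $\mu\{\operatorname{dist}(f,g)>\eta'\}\le\eta'$ implies $\mu\{\operatorname{dist}(\Psi_n(f),h)>\eta\}\le\eta$. Otherwise there would be counterexamples $f$ converging to $g$ in measure, with $n\to\infty$. An a.e. convergent subsequence would then contradict the hypothesis. Now take $f=g_n$.

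**3.** Say that $\Phi$ is of *Cramér type* if all its functions $v_a$ belong to $\mathscr U$. We claim that in this case

$$\max_{a\le n}\bar F_{nx}(v_a)\Rightarrow\Phi(F_x).\tag{13}$$

Let $\Delta_n(x)$ be the maximum of $|\gamma_n(x)\bar F_{nx}(u)-F_{nx}(u)|$ over $u\in\{\frac12,v_1,\dots,v_n\}$. Then

$$\int\Delta_n\,d\mu=\max_V\Big[\frac1n\sum_{i=1}^nV(X_i,Y_i)-EV(X,Y)\Big].$$

Here $V(x,y)=\pm u(y)$, with the sign and the function $u$ chosen separately on each cell. There are at most $(2n+4)^{\sqrt n}$ such $V$.

Each of them satisfies $Ee^{|V|}\le\kappa$, where $\kappa=1+EW(F_X)$. For $0\le t\le1$,

$$Ee^{tV}\le1+tEV+t^2\kappa\le\exp(tEV+t^2\kappa).$$

Markov's inequality with $t=\eta/(2\kappa)$ gives, for $0<\eta\le1$,

$$P\Big(\int\Delta_n\,d\mu\ge\eta\Big)\le(2n+4)^{\sqrt n}\exp\Big(-\frac{n\eta^2}{4\kappa}\Big).$$

Hence $\Delta_n\Rightarrow0$. Since $|\gamma_n-1|\le2\Delta_n$, we get $\gamma_n\Rightarrow1$. By (12) we also get $\gamma_n\max_{a\le n}\bar F_{nx}(v_a)\Rightarrow\Phi(F_x)$. The mapping rule, applied to the quotient, gives (13).

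**4.** Consider the following condition.

**(C)** There are supremum functionals $\Phi_1,\Phi_2,\dots$ of Cramér type such that, for $F_l,F\in\mathscr F$, the convergence $\Phi_j(F_l)\to\Phi_j(F)$ for every $j$ implies $T(F_l)\to T(F)$.

Assume (C), and write $\boldsymbol\Phi=(\Phi_1,\Phi_2,\dots)$. Choose $G_1,G_2,\dots\in\mathscr F$ whose images are dense in $\boldsymbol\Phi(\mathscr F)\subset R^\infty$. Estimate the first $n$ coordinates of $\boldsymbol\Phi(F_x)$ as in (13), and the others by zero. Let $\hat F_{nx}$ be the first of $G_1,\dots,G_n$ whose image is nearest to the estimated vector.

If vectors $s_n$ tend to $\boldsymbol\Phi(F)$, so do their nearest points among $\boldsymbol\Phi(G_1),\dots,\boldsymbol\Phi(G_n)$. Thus (C), (13) and the mapping rule give

$$T(\hat F_{nx})\Rightarrow R(x).\tag{14}$$

For bounded $T$, (14) implies (1). Up to this point part (II) has not used domination.

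**5.** It remains to deduce (C) from 2°. Let $G_1,G_2,\dots$ be $\rho$-dense in $\mathscr F$, and put $c_j=1/(1+2W(G_j))$. For $u\in\mathscr U$, the function $c_j(u-G_j(u))$ is a convex combination of $u$ and a constant of modulus at most $\frac12$. It therefore lies in $\mathscr U$.

By (I) 1, $\Phi_j(F)=c_j\rho(F,G_j)$ is then a supremum functional of Cramér type. These functionals generate the topology of $\rho$, so (C) holds. They do not depend on $T$, and hence neither does $\hat F_{nx}$.

### (III) Necessity of 2°

Let $R_n$ be consistent throughout $\mathscr M$, and let $T$ be discontinuous at $F$. Then there is $\theta>0$ such that $|T(G)-T(F)|\ge\theta$ for members $G$ of $\mathscr F$ arbitrarily $\rho$-close to $F$.

Start with $K_0\equiv F$ and $A_0=R^d$. We construct simple $\mathscr F$-valued kernels $K_j$ and decreasing sets $A_j$, with $K_j=F$ on $A_j$.

At stage $j$, take $0<\delta_j\le2^{-j-1}$ so small that (10) holds whenever $\mu_0(B_j)\le\delta_j$. Choose $G$ as above with $6\rho(F,G)<\delta_j$. Let $L$ equal $G$ on $A_{j-1}$ and $K_{j-1}$ elsewhere. Since $P_L\in\mathscr M$, there is $n_j>n_{j-1}$ such that $P_L(S_j)>\frac12$, where

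$$S_j=\Big\{\int_{A_{j-1}}|R_{n_j}(x,Z_{n_j})-T(L(x))|\,\mu_0(dx)<\frac\theta4\Big\}.\tag{15}$$

Keeping $n_j$ and $S_j$ fixed, we make three changes on $A_{j-1}$.

First replace $G$ by a distribution $G'$ satisfying (7) with $\delta=\delta_j$. By (9), $G'$ can be taken so close to $G$ that the probability of $S_j$ still exceeds $\frac12$.

Next replace $G'$ by the mixture $M$ of (7). The divergence between the two laws of $Z_{n_j}$ is at most $n_j\delta_j$. By (8), the probability of $S_j$ is now at least $\frac14e^{-2n_j\delta_j}$.

Finally split $M$ as in (I) 4. Call the resulting kernel $K_j$. Let $A_j$ be the part assigned to the component $p_0F$, and put $B_j=A_{j-1}\setminus A_j$. For a sufficiently fine splitting,

$$P_{K_j}(S_j)>\tfrac15e^{-2n_j\delta_j},\qquad\mu_0(B_j)\le\int_{B_j}W(K_j)\,d\mu_0<\delta_j.$$

The kernel $K_j$ differs from $K_{j-1}$ only on $B_j$, and the stage is complete.

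The limit kernel $K$ has values in $\mathscr F$ and equals $F$ on $A=\bigcap A_j$. We have $\mu_0(A)\ge\frac12$ and $\int W(K)\,d\mu_0\le W(F)+\frac12$. Thus $P_K\in\mathscr M$. On $S_j$, the error relative to $P_K$ satisfies

$$H_{n_j}\ge\int_A|R_{n_j}-T(F)|\,d\mu_0\ge\theta\mu_0(A)-\frac\theta4\ge\frac\theta4.$$

By (11), $P_K(H_{n_j}\ge\theta/4)\ge\frac1{10}e^{-2n_j\delta_j}$. Since $\delta_j\to0$, this proves (3).

### (IV) Necessity of 1°

This part does not use domination. Let $T$ be unbounded, and let $R_n$ be consistent throughout $\mathscr M$. Fix $F\in\mathscr F$ and put $K_0\equiv F$.

At stage $j$, choose a set $B_j$, disjoint from its predecessors, of positive measure $\delta_j\le2^{-j-1}$ small enough for (10). Choose $G\in\mathscr F$ with $|T(G)-T(F)|\ge1+2j/\delta_j$, and put $s=1/(8W(G))$. Let $Q$ be the probability measure proportional to

$$P_{K_{j-1}}\big|_{B_j^c\times R^1}+s\,\big(\mu_0|_{B_j}\times G\big).$$

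Then $Q\in\mathscr M$, and its conditional distribution on $B_j$ is $G$. Hence there is $n_j>n_{j-1}$ with $Q(S_j)>\frac12$, where

$$S_j=\big\{\mu_0\{x\in B_j:|R_{n_j}-T(G)|>1\}<\delta_j/4\big\}.$$

Let $L$ equal $(1-s)F+sG$ on $B_j$ and $K_{j-1}$ elsewhere. As measures on $R^d\times R^1$, $P_L\ge(1-\delta_j)Q$. Therefore $P_L(S_j)>\frac12(1-\delta_j)^{n_j}$. Split the mixture so finely that this inequality persists and $G$ is used on a set of measure less than $2s\delta_j\le\delta_j/4$. This defines $K_j$.

The limit kernel has $\int W(K)\,d\mu_0\le W(F)+1$, so $P_K\in\mathscr M$. On $S_j$ there is a subset of $B_j$, of measure at least $\delta_j/2$, on which $R=T(F)$ and $|R_{n_j}-T(G)|\le1$. Hence $H_{n_j}\ge j$ on $S_j$. By (11),

$$P_K(H_{n_j}\ge j)\ge\tfrac14(1-\delta_j)^{n_j}.$$

So (3) holds, in this case for every $\varepsilon$. Theorem 1 is proved.

## § 3. Proof of Theorem 2

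### (I) A consistent estimate

We use only (C) and (4). We may suppose that $v_1=0$ in the definition of $\Phi$. For bounded $v$, write

$$\bar F_{nx}(v)-F_{nx}(v)=(1-\gamma_n)\bar F_{nx}(v)+\big[\gamma_n\bar F_{nx}(v)-F_{nx}(v)\big].$$

On a cell $B$, each term on the right has mean absolute value at most $\sup|v|/\sqrt{n\mu(B)}$. Summing over cells with the Cauchy–Schwarz inequality gives

$$E\int|\bar F_{nx}(v)-F_{nx}(v)|\,\mu(dx)\le2n^{-1/4}\sup|v|.$$

Let $l_n\to\infty$ so slowly that $n^{-1/4}\sum_{a\le l_n}\sup|v_a|\to0$. Put $\hat\Phi_n(x)=\max_{a\le l_n}\bar F_{nx}(v_a)$. By (12),

$$E\int|\hat\Phi_n(x)-\Phi(F_x)|\,\mu(dx)\to0.\tag{16}$$

Let $R_n^0(x)$ be $T(\hat F_{nx})$ truncated to $[-\hat\Phi_n(x),\hat\Phi_n(x)]$. Since $|R(x)|\le\Phi(F_x)$,

$$|R_n^0(x)-R(x)|\le|\hat\Phi_n(x)-\Phi(F_x)|+\min\{|T(\hat F_{nx})-R(x)|,\ 2\Phi(F_x)\}.$$

By (14), (16) and dominated convergence, this estimate has $EH_n\to0$.

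For use in § 4 we also note that

$$R_n^0\Rightarrow R.\tag{17}$$

Each $v_a$ is a multiple of a member of $\mathscr U$, so (13) gives $\bar F_{nx}(v_a)\Rightarrow F_x(v_a)$. Apply the mapping rule to the vector formed by these quantities and $T(\hat F_{nx})$. When that vector converges to its limit, the truncation level has lower limit at least $\Phi(F_x)\ge|R(x)|$. The truncated value then tends to $R(x)$, as the rule requires.

### (II) The rate

We use the median-of-blocks device of [13], which applies to any consistent estimate. Compute that estimate on $k=k_n$ disjoint blocks of size $[n/k]$, and take the pointwise median of the results. Call a block *good* if its error is less than $\varepsilon/4$. A block fails to be good with probability $p_n\to0$.

At each $x$, at least $k/2$ block estimates are as far from $R(x)$ as their median is. If fewer than $k/4$ blocks fail, at least $k/4$ of these are good. The absolute error of the median at $x$ is then at most $4/k$ times the sum of the absolute errors of all good blocks at $x$. Integration gives $H_n<\varepsilon$. Therefore

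$$P(H_n\ge\varepsilon)\le2^{k_n}p_n^{k_n/4},$$

which implies (5).

### (III) Necessity of (4)

Let $W_0(G)$ be the infimum of $\sum p_iW(F_i)$ over all representations of $G$ as a finite mixture $\sum p_iF_i$ of members of $\mathscr F$. Let $W_*$ be its lower semicontinuous hull in total variation. Thus $1\le W_*\le W$ on $\mathscr F$. We show, using $|T|\le W$ but neither domination nor 2°, that the existence of a consistent estimate implies

$$|T|\le CW_*\quad\text{on }\mathscr F\tag{18}$$

for some $C$.

Suppose not, and start from a constant $\mathscr F$-valued kernel $K_0$. At stage $j$ there is $G\in\mathscr F$ with $|T(G)|>2^jW_*(G)$ and with $|T(G)|$ as large as we wish. We can therefore choose $G$ and a set $B_j$, disjoint from its predecessors, such that $\mu_0(B_j)=1/|T(G)|\le2^{-j-1}$ and (10) holds.

Change $K_{j-1}$ to $G$ on $B_j$. By consistency there is $n_j>n_{j-1}$ for which

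$$S_j=\Big\{\int_{B_j}|R_{n_j}|\,d\mu_0>\tfrac12\Big\}$$

has probability greater than $\frac12$. Replace $G$ by a sufficiently close mixture with $\sum p_iW(F_i)<2^{-j}|T(G)|$, and split it finely. By § 2 (I) 4, the resulting kernel $K_j$ satisfies

$$P_{K_j}(S_j)>\tfrac12,\qquad\int_{B_j}W(K_j)\,d\mu_0<2^{-j}.$$

The limit kernel has $P_K\in\mathscr M$ and $\int_{B_j}|R|\,d\mu_0<2^{-j}$. By (11), $P_K(H_{n_j}\ge\frac12-2^{-j})\ge\frac14$. This contradicts consistency and proves (18).

When $\mathscr F$ is dominated, the Fenchel–Moreau theorem in $L_1(\nu)$ gives

$$W_*(G)=\sup\{G(v):\ v\text{ bounded},\ F(v)\le W(F)\text{ for all }F\in\mathscr F\}.$$

By § 2 (I) 1, countably many $v$ suffice. Thus $\Phi=CW_*$ satisfies (4), and Theorem 2 is proved.

## § 4. Proof of Theorem 3

### (I) Part (a)

The median satisfies (C), with the functionals $\frac12F(-\infty,r]$ for rational $r$. Indeed, uniqueness of the median gives $F(-\infty,r]<\frac12<F(-\infty,r']$ whenever $r<\xi(F)<r'$.

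Assume (6). Let $\Phi(F)$ be the supremum of zero and the left sides of (6), over rational $t$. If $\xi(F)\in I$, then $F(I)\ge\frac12$. Hence $|\xi|\le\Phi\le CW$, and § 3 (I), (II) give consistency and (5).

Conversely, suppose that a consistent estimate exists, so that (18) holds. Fix $I$, and let $M=\sum p_iF_i$ be a finite mixture of members of $\mathscr F$ with $M(I)>\frac12$. Mixing $M$ with a small amount of the standard normal distribution gives a distribution whose median is unique and lies in $I$. Apply (18) and let that amount tend to zero. We obtain $t\le C\sum p_iW(F_i)$.

Consequently the convex hull of the points

$$\big(F(I)-\tfrac12,\ CW(F)-t\big),\qquad F\in\mathscr F,$$

misses the open quadrant $\{(y,z):y>0,\ z<0\}$. Separation gives $\alpha,\lambda\ge0$, not both zero, such that $\alpha z\ge\lambda y$ at all these points. A point mass in $I$ shows that $\alpha>0$. Thus (6) holds with $\lambda_I=\lambda/\alpha$.

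### (II) Sufficiency in part (b)

Use the estimate $R_n^0$ of § 3 (I). If $|Y_i|\le b(X_i)$ for all $i\le n$, truncate it further to $[-b(x),b(x)]$.

Let $Q\in\mathscr M$. If $|Y|\le b(X)$ holds $Q$-a.s., the extra truncation cannot increase the error. Otherwise it is applied with probability tending to zero. So the estimate is consistent throughout $\mathscr M$.

Under $P$ the truncation is applied almost surely, and the error at $x$ is at most $\min\{|R_n^0(x)-R(x)|,\,2b(x)\}$. Since $b$ is integrable, (17) gives (1).

### (III) Necessity in part (b)

Suppose that no such $b$ exists. Then the positive part of the right endpoint of $F_X$, or the negative part of its left endpoint, has infinite expectation. The two cases are treated alike. We take the first, and call that positive part $b^+(X)$.

Fix $\varepsilon>0$ and $0<\delta<1$. Since $\mu$ is atomless, $b^+$ has infinite integral over some set of measure at most $\delta$. Hence there is a simple function $\beta\ge0$ such that, with $A=\{\beta>0\}$,

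$$\mu(A)\le\delta,\qquad\beta<b^+\text{ on }A,\qquad\int\beta\,d\mu>\varepsilon+E|R(X)|.$$

For $x\in A$ and $\theta>0$, let $G_{x,\theta}$ be the distribution proportional to $1\{y>\beta(x)\}e^{-\theta y}F_x(dy)$. If its median is not unique, then $G_{x,\theta}(-\infty,r]=\frac12$ for some rational $r$. For fixed $x$ and $r$ this happens for at most one $\theta$, since the odds of $(-\infty,r]$ increase strictly with $\theta$ when they are finite and positive. By Fubini's theorem we can fix $\theta$ so that $G_x=G_{x,\theta}$ belongs to $\mathscr F$ for a.e. $x\in A$.

Put $\varphi(x,y)=1$ for $x\notin A$, and

$$\varphi(x,y)=1\{y>\beta(x)\}\,e^{-\theta y}/W(G_x)\quad\text{for }x\in A.$$

Let $dQ=\varphi\,dP/E\varphi$. Since $0\le\varphi\le1$ and $E\varphi\ge1-\delta$, we have $P\ge(1-\delta)Q$. The conditional distributions of $Q$ are $F_x$ outside $A$ and $G_x$ on $A$. The divisor $W(G_x)$ ensures that $Q\in\mathscr M$. The law of $X$ under $Q$ is equivalent to $\mu$, and the conditional median under $Q$ is at least $\beta$ on $A$.

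For an estimate consistent at $Q$, it follows that $\int(\beta-|R_n|)^+d\mu\to0$ in $Q$-probability. So the event

$$S_n=\Big\{\int|R_n|\,d\mu\ge\varepsilon+E_P|R(X)|\Big\}$$

has $Q(S_n)\to1$. On $S_n$ the error relative to $P$ is at least $\varepsilon$. Therefore

$$P(H_n\ge\varepsilon)\ge(1-\delta)^nQ(S_n).$$

As $\delta$ is arbitrary, $n^{-1}\log P(H_n\ge\varepsilon)\to0$ for every $\varepsilon$. Theorem 3 is proved.

## § 5. Some Remarks

**1.** Let $\nu$ be $\sigma$-finite, and let $w\ge1$ be a finite Borel function. Take $\mathscr F=\{F\ll\nu:F(w)<\infty\}$ and $W(F)=F(w)$, so that the moment condition is $Ew(Y)<\infty$. A bounded $u$ belongs to $\mathscr U$ exactly when $e^{|u|}-1\le w$ a.e. Hence

$$\rho(F,G)=\int\log(1+w)\,d|F-G|.$$

In particular, the choices $w=1+|y|^p$, $p>0$, all give metrics equivalent to $\int\log(2+|y|)\,d|F-G|$.

Let $\nu$ be Lebesgue measure and $p\ge1$. Giving weight $1/t$ to the uniform distribution on $[t,t+1]$ moves $F$ by $O(t^{-1}\log t)$ in this metric, and changes its mean by $1+o(1)$. So under $E|Y|^p<\infty$, even the arctangent of the conditional mean has no exponentially consistent estimate. Under $Ee^{a|Y|}<\infty$, with $a>0$ given, it has one.

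**2.** Let $\mathscr F$ consist of the uniform distributions $U_\theta$ on $[\theta,\theta+1]$, $0\le\theta\le1$. Put $W=1$ and $T(U_\theta)=1\{\theta>0\}$.

Without covariates, $1\{\max Y_i>1\}$ is exponentially consistent. With covariates, all the rates (5) are attainable by (16) and § 3 (II), because

$$T(F)=\sup_{a\ge1}F\big(1-a1_{[0,1/a]}\big)\quad\text{on }\mathscr F.$$

Distinct members of $\mathscr F$ have infinite divergence. Thus, if $P,Q\in\mathscr M$ and $D(Q\|P)<\infty$, their regression functions agree $Q$-a.e. Nevertheless $\|U_\theta-U_0\|=2\theta$, so 2° fails, and no regression estimate is exponentially consistent throughout $\mathscr M$.

**3.** Fix $0<\delta<\frac12$. Let $W(F)$ be one plus the largest absolute value of a quantile of $F$ of order $\frac12\pm\delta$. Then (6) holds with $\lambda_I=t/\delta$. Its left side is nonpositive when $F(I)\le\frac12-\delta$. Otherwise $t\le W(F)$, and the left side is at most $t(1+1/(2\delta))$. Hence integrability of these two conditional quantiles suffices for the rates (5), with an estimate depending on $\delta$.

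In contrast, (6) fails whenever $W$ is a function of the median alone. Let $F$ put mass $\frac12+s$ at $0$ and mass $\frac12-s$ at $t$. Then $W(F)$ does not depend on $s$ or $t$. Letting $s\downarrow0$ and then $t\to\infty$ contradicts (6).

**4.** A rate faster than exponential cannot hold throughout $\mathscr M$ unless $T$ is constant. Suppose that $T(F)\ne T(G)$, and let $X$ take two values with equal probabilities. Use the conditional distribution $F$ at the first value, and either $F$ or $G$ at the second. The sample misses the second value with probability $2^{-n}$. So for one of the two choices, $P(H_n\ge|T(F)-T(G)|/4)\ge2^{-n-1}$ for infinitely many $n$.

**5.** Domination can be exchanged for a restriction on the estimate. Say that an estimate has *finite precision* if, for each $n$, it uses the responses only through the cells they occupy in some finite Borel partition of the line.

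**Theorem 4.** *For any Borel class $\mathscr F$, an estimate of finite precision that is exponentially consistent throughout $\mathscr M$ exists if and only if $T$ is bounded and satisfies* (C).

*Proof.* For each $n$, the estimate of § 2 (II) 4 uses finitely many bounded functions of the responses. Rounding these to multiples of $1/n$ does not affect (13). This proves sufficiency.

Conversely, let such an estimate be given. By § 2 (IV), $T$ is bounded. Let $C_1,C_2,\dots$ enumerate a countable algebra containing the rational intervals and all the cells used by the estimate. Let $\mathscr V$ be the space of simple functions on this algebra, and put

$$\sigma(F,G)=\sum_l2^{-l}|F(C_l)-G(C_l)|.$$

For events determined by the function $R_n(\cdot,Z_n)$, finite precision gives constants $b_n$ with

$$|P_K(S)-P_{K'}(S)|\le b_n\int\sigma(K(x),K'(x))\,\mu_0(dx).\tag{19}$$

For nonempty $U\subset\mathscr F$, define

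$$\Phi_U(G)=\sup\{G(u):\ u\in\mathscr U\cap\mathscr V,\ F(u)\le0\text{ for all }F\in U\}.$$

This is nonnegative and vanishes on $U$. It is a supremum functional of Cramér type, because $\mathscr V$ is separable in the supremum norm.

Repeat the proof of § 2 (I) 2 in the space of signed measures with dual $\mathscr V$, charging no cost for components in $U$. The function $u$ constructed there now lies in $\mathscr U\cap\mathscr V$ and has $F(u)\le0$ on $U$. It follows that, if $6\Phi_U(G)<\delta$, then (7) holds for distributions $G'$ arbitrarily $\sigma$-close to $G$.

Given $\theta>0$, call $U$ *small* if it is empty, or if $T$ has oscillation at most $4\theta$ on $\{G\in\mathscr F:\Phi_U(G)<\eta\}$ for some $\eta>0$. If $\mathscr F$ is a countable union of small sets for each $\theta=1,\frac12,\frac13,\dots$, the corresponding functionals $\Phi_U$ give (C).

Otherwise there are $\theta,m,t$ such that the Borel set $E_0=\{W\le m,\ |T-t|\le\theta\}$ is not a countable union of small sets. We use a covering argument of a standard kind (compare [15]). By [11, § 13], a Borel subset of a Polish space has a Polish topology in which any countably many given Borel functions are continuous. So $E_0$ has a complete separable metric $\tau\ge\sigma$.

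Remove from $E_0$ all $\tau$-open sets that are countable unions of small sets. By separability, the removed set is itself such a union. The remainder $E$ is therefore nonempty and closed, and none of its nonempty relatively open subsets is small.

Let $F\in E$ and $\delta>0$, and let $U$ be the open $\tau$-ball in $E$ with centre $F$ and radius $\delta$. Since $U$ is not small, there is $G\in\mathscr F$ with $6\Phi_U(G)<\delta$ and $|T(G)-t|>2\theta$. In particular, $|T(G)-T(F')|>\theta$ for every $F'\in E$.

Now run the construction of § 2 (III), starting from a constant kernel in $E$ and allowing $K_j$ finitely many values in $E$ on $A_j$. At stage $j$, choose $\delta_j\le2^{-j-1}$ with

$$2b_{n_i}\delta_j\le2^{-j}P_{K_i}(S_i)\quad\text{for }i<j.$$

Obtain $L$ by replacing each value $F$ on $A_{j-1}$ by its $G$, with $\delta=\delta_j$. Choose $n_j$ and $S_j$ as in (15). Make the same three changes for each value, using (19) in place of (9). Let $A_j$ be the set assigned to components from the respective balls $U$. As before,

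$$P_{K_j}(S_j)>\tfrac15e^{-2n_j\delta_j},\qquad\int_{A_{j-1}\setminus A_j}W(K_j)\,d\mu_0<\delta_j.$$

On $A_j$ we have $\tau(K_j,K_{j-1})<\delta_j$. Hence the kernels converge to a kernel $K$, whose values on $A=\bigcap A_j$ lie in $E$. Moreover $\mu_0(A)\ge\frac12$ and $\int W(K)\,d\mu_0\le m+\frac12$, so $P_K\in\mathscr M$.

Since $\int\sigma(K_j,K_{j-1})\,d\mu_0\le2\delta_j$, inequality (19) gives (11). On $S_j$ we again have $H_{n_j}\ge\theta/4$. Thus (3) holds, a contradiction. ∎

For undominated classes and unrestricted Borel estimates, boundedness of $T$ remains necessary, and boundedness together with (C) remains sufficient. I do not know whether (C) is necessary in that case.
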